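# Volume Bounds for Disjunctive Relaxations of a Multilinear Monomial: Improving on the Convex Hull over Boxes Containing the Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial branch-and-bound and mixed-binary relaxations both replace the convex hull of a function's graph by a union of convex sets. Makhoul and Speakman computed the hull volume of a trilinear monomial on every box, which settles what one convex set can achieve. We ask how much more $2^k$ convex sets can achieve, in every degree.

Consider $x_1\cdots x_n$, with $n\ge3$, on a box that contains the origin and has centers $c_i$ and half-lengths $\ell_i$. For $1\le k\le n$, let $R$ be the best factor by which a union of $2^k$ convex sets containing the graph reduces the hull volume. We prove that, with absolute implied constants,
$$1+\ln R=\Theta\Big(\sum_i\frac{|c_i|}{\ell_i}+k\min\Big\{k,\ln\frac{en}{k}\Big\}\Big).$$
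The volume lower bound holds for arbitrary convex sets, and branching on hyperplanes gives the matching construction. In particular, one binary variable gains a factor exponential in $n$ on $[0,1]^n$, whereas the same gain on $[-1,1]^n$ takes $\Omega(n)$ binary variables. For the trilinear monomial on any box, we also give an asymptotically exact lower bound on the total hull volume of $N$ sub-boxes covering the domain.

## 1 Introduction

Global solvers for mixed-integer nonlinear programs break a model into simple functions and relax the graph of each one. Products of variables are among the most common of these functions. Once a product is relaxed by its convex hull, a tighter relaxation on the same domain must be nonconvex. There are three standard ways to obtain one.

1. *Branching on variables.* The domain is divided into boxes, and the graph is convexified on each box.
2. *General branching.* The domain is divided by arbitrary hyperplanes, or into arbitrary convex regions.
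3. *Binary variables.* The graph is enclosed in the projection of a convex formulation with $k$ binary variables.

Each method produces a union of convex sets, with one set for each leaf of the branching tree or each binary assignment. A lower bound for such unions therefore applies to all three. See [12] for this view of mixed-integer convex formulations.

### 1.1 Using volume to compare disjunctive relaxations

Lee and Morris [9] proposed volume as a measure of the strength of a formulation. The work closest to our question is that of Speakman and Lee [19]. For a trilinear monomial on a nonnegative box, they find the single variable branching that minimizes the total hull volume of the two children.

Belotti [3] uses volume to assess branching on linear inequalities for bivariate monomials. Beach et al. [2] compare the volumes of particular mixed-integer relaxations of $x^2$ and $xy$. Burlacu, Hager and Hildebrand [5] study optimal triangulations for approximating $xy$. These results concern low degrees and prescribed kinds of subdivision.

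### 1.2 Existing volume results for multilinear monomials

In arbitrary degree, the hull volume is known on nonnegative boxes with at most one positive lower bound [10, 11]. Adams, Gupte and Xu [1] study the hull and its pointwise error on $[-1,1]^n$. In degree three, the volume was found for nonnegative boxes in [18], reproved in [17], and extended to all boxes by Makhoul and Speakman [13].

**Theorem 1** (Theorem 6 and Lemma 2 in [13]). *Let $B=\prod_{i=1}^3[c_i-\ell_i,c_i+\ell_i]$ and $r_i=|c_i|/\ell_i$. Label the variables so that $r_1\le r_2\le r_3$, and put $\rho=r_1+r_2+r_3$. The convex hull of the graph of $x_1x_2x_3$ over $B$ has volume $\frac83(\ell_1\ell_2\ell_3)^2\varphi$, where*
$$\varphi=\begin{cases}
r_1+2r_2+2r_3,& r_1\ge1,\\
1+2r_2+2r_3,& r_1<1\le r_2,\\
2+r_2+2r_3,& r_2<1\le r_3,\\
3+r_2+r_3,& r_3<1,\ \rho\ge1,\ r_2+r_3\ge1+r_1,\\
(7+\rho)/2,& r_3<1,\ \rho\ge1,\ r_2+r_3<1+r_1,\\
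4,&\rho<1.
\end{cases}$$

In every case $\varphi\ge4$, with equality exactly when $\rho\le1$. Writing $V_1(B)$ for the hull volume and $|B|$ for the volume of $B$, we obtain
$$V_1(B)\ge |B|^2/6\qquad\text{for every box }B\subset\mathbb R^3.\tag{1}$$

### 1.3 Our contribution

The sum $\rho=\sum_i|c_i|/\ell_i$ identifies the extremal boxes in (1). We show that it also governs how far the hull can be improved in high degree.

For boxes containing the origin and $1\le k\le n$, Theorem 4 determines the logarithm of the best gain from $2^k$ convex sets, up to absolute multiplicative and additive constants. When $\ln n\ll k\ll n$ and $\rho\ll k\ln(n/k)$, it also determines the leading constant: the gain is $(n/k)^{(1+o(1))k}$.

The main step is a lower bound that does not depend on the degree. On $[-1,1]^n$, any union of $N$ convex sets containing the graph retains a fraction $\exp(-(\ln N+O(1))^2)$ of the hull volume. We know of no earlier volume bound for arbitrary unions that is uniform in the degree.

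We then compare with branching on variables. On $[0,1]^n$, exponentially many boxes are needed to match one hyperplane (Proposition 5).

The constants in Theorem 4 are large, so that result is informative only in high degree. For degree three, Theorem 5 uses all six cases of Theorem 1 to bound what any covering by $N$ sub-boxes can achieve. It holds on every box, and its constant is best possible.

### 1.4 Organization

Sections 2 and 3 fix notation and recall standard tools, and Section 4 explains the geometry behind the bounds. Section 5 contains the constructions and the lower bounds, which Section 6 combines. Section 7 lists open questions. Four lemmas on functions of one variable are proved in the appendix.

## 2 Notation

Throughout, $n\ge3$ and $f(\mathbf x)=x_1\cdots x_n$. As in [13], we describe a box by its centers and half-lengths:
$$B=\prod_{i=1}^n[c_i-\ell_i,c_i+\ell_i],\qquad \ell_i>0,\qquad r_i=\frac{|c_i|}{\ell_i},\qquad \rho=\sum_{i=1}^n r_i.$$
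The box contains the origin exactly when every $r_i\le1$. We write $|B|$ for its $n$-dimensional volume.

Let $G(B)=\{(f(\mathbf x),\mathbf x):\mathbf x\in B\}$ be the graph, and define
$$V_N(B)=\inf\Big\{\operatorname{vol}_{n+1}(K_1\cup\dots\cup K_N)\ :\ K_j\text{ convex},\ G(B)\subseteq K_1\cup\dots\cup K_N\Big\}.$$
Then $V_1(B)$ is the hull volume, and $V_N(B)$ is nonincreasing in $N$. Our constructions bound the sum of the volumes of the $K_j$. All results about $V_N$ therefore remain true if that sum replaces the volume of the union.

We also use the normalized volume
$$\overline V_N(B)=\frac{V_N(B)}{2|B|\max_B|f|}\le1.$$

Let $\mu$ be the uniform probability measure on $[-1,1]$. For $0<\delta\le\frac12$, let $\nu_\delta$ be the uniform probability measure on $\{x:1-\delta\le|x|\le1\}$.

## 3 Background

A function $h\ge0$ on an interval is *log-concave* if $h((1-t)x+ty)\ge h(x)^{1-t}h(y)^t$ for all $x,y$ and $0<t<1$.

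**Theorem 2** (see [15]). *The convex hull of the graph of a multilinear function over a box is the convex hull of the graph points above the vertices of the box.*

**Theorem 3** (a consequence of the Brunn–Minkowski inequality; see [16]). *If $K\subset\mathbb R^d$ is compact and convex, then $t\mapsto\operatorname{vol}_{d-1}(K\cap\{x_i=t\})$ is log-concave.*

The next fact is the continuous form of a counting argument of Erdős [6]. It follows by applying the Cauchy–Schwarz inequality once in each coordinate.

**Lemma 1.** *Let $A\subseteq[0,1]^3$ have measure $a$. Choose two independent uniform points of $[0,1]^3$. With probability at least $a^8$, all eight vertices of the box they span lie in $A$.*

## 4 Geometric insight

This section is motivation only and is not used in the proofs.

Suppose the box contains the origin and $\rho$ is large. Then the points at which $|f|$ is near its maximum lie in a small cap of the box. One hyperplane removes this cap, leaving one piece with a small base and another with a small height.

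On $[-1,1]^n$, the maximum of $|f|$ is attained at every vertex. One of $2^k$ pieces must serve a fraction $2^{-k}$ of the vertices. An affine subspace of codimension $d$ contains at most a fraction $2^{-d}$ of them [14], which suggests that this piece can be thin in only about $k$ directions.

The pieces must also cover points near the vertices. Moving every coordinate inward by about $k/n$ reduces $|f|$ only by a factor $e^{-O(k)}$. This suggests a thickness of $k/n$ in each thin direction, and a relative volume near $(k/n)^k$.

When $n$ is much larger than $2^k$, moving every coordinate is wasteful. We will fix the coordinates one at a time, and move appreciably inward only when some piece is thin in the current coordinate. A potential function pays for these moves. This yields the bound $2^{-O(k^2)}$, independently of $n$.

## 5 Preliminary results

### 5.1 Assumptions

Multiplying a variable by a nonzero constant changes neither $r_i$ nor $\overline V_N$. When $B$ contains the origin, we may therefore assume
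$$B=\prod_{i=1}^n[-\alpha_i,1],\qquad \alpha_i=\frac{1-r_i}{1+r_i}\in[0,1].\tag{2}$$
Then $\max_B|f|=1$, $1+\alpha_i=2/(1+r_i)$, and $r_i\le1-\alpha_i\le2r_i$.

The boundary of a convex set has measure zero. Under (2), we may thus take all covering sets to be compact subsets of $[-1,1]\times B$.

### 5.2 Bounding the volume of the convex hull

**Lemma 2.** *Let $B=B'\times B''$ be any box, where $B''$ is the domain of the last three variables. For $i\le n-3$, let $\beta_i\ge\gamma_i$ be the absolute values of the endpoints of the $i$-th interval. Then*
$$V_1(B)\ge\frac{|B|\,|B''|}{6}\int_0^1\prod_{i=1}^{n-3}\big((1-t)\beta_i+t\gamma_i\big)\,dt.\tag{3}$$
*If $B$ contains the origin, then $\overline V_1(B)\ge\dfrac1{48(1+\rho)}$.*

*Proof.* Name the endpoints $a_i,b_i$ so that $|a_i|=\gamma_i$ and $|b_i|=\beta_i$. For $\mathbf x'\in B'$, write $x_i=z_ia_i+(1-z_i)b_i$. For $t\in[0,1]$, let $X_i(t)=a_i$ if $z_i\ge1-t$, and let $X_i(t)=b_i$ otherwise. Then $\int_0^1\mathbf X(t)\,dt=\mathbf x'$.

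Let $g(\mathbf x'')$ be the length of the vertical fiber of the trilinear hull above $\mathbf x''\in B''$. The fiber of $\operatorname{conv}G(B)$ above $(\mathbf X(t),\mathbf x'')$ has length at least $g(\mathbf x'')\prod_i|X_i(t)|$. By convexity, the fiber above $(\mathbf x',\mathbf x'')$ has length at least
$$g(\mathbf x'')\int_0^1\prod_i|X_i(t)|\,dt.$$
For uniform $\mathbf x'$ and fixed $t$, the $X_i(t)$ are independent, and $X_i(t)=a_i$ with probability $t$. Also $\int_{B''}g\ge|B''|^2/6$ by (1). Integrating over $B$ gives (3).

Under (2), we have $|B''|\ge1$, and the integrand in (3) is at least $\max\{0,1-2(1+\rho)t\}$. The integral is therefore at least $1/(4(1+\rho))$. ∎

### 5.3 Two constructions

In both constructions we divide the domain by hyperplanes. Above each part $P$, we cover the graph by the prism $[-M,M]\times P$, where $M=\max_P|f|$.

**Proposition 1.** *If $B$ contains the origin, then $\overline V_2(B)\le2e^{-\rho/4}$.*

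*Proof.* Assume (2), and put $z_i=(1-x_i)/(1+\alpha_i)\in[0,1]$. Convexity of the absolute value gives
$$|x_i|\le1-(1-\alpha_i)z_i\le e^{-r_iz_i}.$$
The claim is trivial if $\rho=0$. Otherwise, split $B$ along the hyperplane $\sum_ir_iz_i=\rho/4$. Where the sum is at least $\rho/4$, we have $|f|\le e^{-\rho/4}$.

For uniform $\mathbf x\in B$, the $z_i$ are independent and uniform on $[0,1]$. By Markov's inequality, and then Jensen's inequality with $r_i\le1$, the other part has relative volume at most
$$e^{\rho}\prod_i\mathbb E\,e^{-4r_iz_i}\le e^\rho\prod_i\big(\mathbb E\,e^{-4z_i}\big)^{r_i}\le(e/4)^\rho\le e^{-\rho/4}.$$
Each prism thus has normalized volume at most $e^{-\rho/4}$. ∎

**Proposition 2.** *Suppose $B$ contains the origin, and let $q\ge2$ and $d\ge1$ be integers with $qd\le n$. Then*
$$\overline V_{q2^d+1}(B)\le2q\,e^{\rho}\Big(\frac{e\ln q}{q}\Big)^d.$$

*Proof.* Under (2), $B\subseteq[-1,1]^n$ and $2^n/|B|=\prod_i(1+r_i)\le e^\rho$. It suffices to treat $[-1,1]^n$.

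Choose $q$ disjoint sets of $d$ indices, and let $\theta=(d\ln q)/q$. For each chosen set $I$ and each $\mathbf s\in\{-1,1\}^I$, cut off the region
$$\sum_{i\in I}(1-s_ix_i)\le\theta.$$
Each of these $q2^d$ regions has relative volume at most $\theta^d/(2^dd!)$. Since $d!\ge(d/e)^d$, their relative volumes sum to at most $q(e\ln q/q)^d$.

On the remaining polytope, $\sum_{i\in I}(1-|x_i|)\ge\theta$ for every chosen $I$. There we have
$$|f|\le e^{-q\theta}=q^{-d}\le q(e\ln q/q)^d.$$
Adding the two contributions proves the bound. ∎

### 5.4 Lower bounds for arbitrary convex sets

We first work on $D_m=[-1,1]^m\times[0,1]^3$, where $m\ge0$, with the monomial of degree $m+3$. Let $K_1,\dots,K_N\subseteq[-1,1]\times D_m$ be compact convex sets covering $G(D_m)$.

For $0\le i\le m$, let $\sigma_j(x_1,\dots,x_i)$ be the $(m+4-i)$-dimensional volume of the slice of $K_j$ obtained by fixing the first $i$ variables, divided by $2^{m+1-i}$. This number lies in $[0,1]$. For $i=0$ we write $\sigma_j$.

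By Theorem 3 and Fubini's theorem,
$$t\mapsto\sigma_j(x_1,\dots,x_{i-1},t)\ \text{ is log-concave, with $\mu$-mean }\ \sigma_j(x_1,\dots,x_{i-1}).\tag{4}$$

#### 5.4.1 The last three variables

**Lemma 3.** *For every $\mathbf x\in[-1,1]^m$ and $0<p\le1/48$,*
$$\sum_{j=1}^N\sigma_j(x_1,\dots,x_m)^p\ge\big(2^{-22}|x_1\cdots x_m|\big)^p.$$

*Proof.* Put $\lambda=x_1\cdots x_m$. Let $A_j$ be the set of $\mathbf y\in[0,1]^3$ such that $(\lambda y_1y_2y_3,\mathbf x,\mathbf y)\in K_j$, and let $a_j$ be its measure. The $A_j$ cover $[0,1]^3$, so $\sum_ja_j\ge1$.

Suppose $a_j>0$, and put $\eta=a_j^8/8$. The random box of Lemma 1 has a side of length at most $\eta$ with probability at most $6\eta<a_j^8$. Hence some box has all its sides longer than $\eta$ and all its vertices in $A_j$.

By Theorem 2, the slice of $K_j$ contains the hull of the graph of $\lambda y_1y_2y_3$ over that box. By (1),
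$$\sigma_j(x_1,\dots,x_m)\ge\frac{|\lambda|\eta^6}{12}\ge2^{-22}|\lambda|\,a_j^{48}.$$
This also holds if $a_j=0$. Raise both sides to the power $p$, use $a_j^{48p}\ge a_j$, and sum over $j$. ∎

#### 5.4.2 Fixing the other variables

Two familiar ideas enter here. We extend a one-variable inequality one coordinate at a time, as in the work of Bonami [4] and Talagrand [20]. We also choose each coordinate so that a potential does not increase, following Erdős and Selfridge [7].

The potential for part (b) below is built from
$$\Psi(0)=0,\qquad \Psi(v)=e^{-\sqrt{\ln(1/v)}}\quad(0<v\le1/e),\qquad \Psi(v)=1/e\quad(v>1/e).\tag{5}$$
The one-variable inequalities we need are Lemmas 6 and 7 in the appendix.

**Proposition 3.** *Let $\omega=\max_j\sigma_j$.*

*(a) For $0<\delta\le\frac12$ and $p=\min\{1/100,\ 1/\log_2(2e/\delta)\}$, we have $\omega\ge2^{-22}(1-\delta)^mN^{-1/p}$.*

*(b) For every $m$, we have $\omega\ge\exp\big(-(\ln N+221)^2\big)$.*

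*Proof.* (a) Suppose $x_1,\dots,x_{i-1}$ have been chosen. By (4) and Lemma 6,
$$\int\sum_j\sigma_j(x_1,\dots,x_{i-1},t)^p\,d\nu_\delta(t)\le\sum_j\sigma_j(x_1,\dots,x_{i-1})^p.$$
Choose $x_i$ with $|x_i|\ge1-\delta$ at which the integrand is at most its mean. After $m$ steps, Lemma 3 gives
$$N\omega^p\ge\sum_j\sigma_j^p\ge\sum_j\sigma_j(x_1,\dots,x_m)^p\ge\big(2^{-22}(1-\delta)^m\big)^p.$$

(b) Put $\varepsilon=e^{-10^4}$. We choose $x_1,\dots,x_m$ in turn and track
$$\Phi_i=\sum_j\Psi\big(\varepsilon\,\sigma_j(x_1,\dots,x_i)\big).$$
At step $i$, let $h_j(t)=\varepsilon\,\sigma_j(x_1,\dots,x_{i-1},t)$. By (4), Lemma 7 applies to $h_j$ and supplies a number $\tau_j\in[0,\frac1{10}]$. Set
$$\delta_i=\frac1{4m}+\max_j\tau_j\le\frac12.$$
Since $\delta_i\ge\tau_j$ for every $j$, that lemma gives
$$\int\sum_j\Psi(h_j)\,d\nu_{\delta_i}\le\Phi_{i-1}-\sum_j\tau_j.$$
We can therefore choose $x_i$ with $|x_i|\ge1-\delta_i$ and
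$$\Phi_i\le\Phi_{i-1}-\Big(\delta_i-\frac1{4m}\Big).$$
It follows that $\Phi_m\le\Phi_0$ and $\sum_i\delta_i\le\frac14+\Phi_0$.

We claim that $\Phi_0\ge e^{-221}$. This is clear if $\Phi_0>\frac14$. Otherwise,
$$|x_1\cdots x_m|\ge1-\sum_i\delta_i\ge\tfrac12.$$
The inequality $\sqrt u\le12+u/48$ shows that $\Psi(v)\ge e^{-12}v^{1/48}$ for $v\le1/e$. Lemma 3 now yields
$$\Phi_0\ge\Phi_m\ge e^{-12}\big(2^{-23}\varepsilon\big)^{1/48}\ge e^{-221},$$
which proves the claim.

Hence some $j$ satisfies $\Psi(\varepsilon\sigma_j)\ge e^{-221}/N$. By (5), $\sigma_j\ge\varepsilon\sigma_j\ge\exp(-(\ln N+221)^2)$. ∎

#### 5.4.3 Returning to the original box

**Proposition 4.** *If $B$ contains the origin and $k$ is an integer with $1\le k\le n$, then*
$$\ln\frac1{\overline V_{2^k}(B)}\le5\rho+18+\min\Big\{k\ln\frac nk+71k,\ (k\ln2+221)^2\Big\}.$$

*Proof.* Apply Proposition 3 with $N=2^k$, any $m\le n-3$, and $\delta=k/(2n)$. We have $(1-\delta)^m\ge e^{-k}$ and
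$$N^{-1/p}=\min\Big\{2^{-100},\frac k{4en}\Big\}^k\ge\Big(\frac{2^{-100}k}{n}\Big)^k.$$
Thus $V_N(D_m)\ge2^{m+1}\omega_0$, where
$$\omega_0=2^{-22}\max\Big\{e^{-71k}(k/n)^k,\ e^{-(k\ln2+221)^2}\Big\}.$$

Now assume (2). Divide $\{1,\dots,n-3\}$ into $S=\{i:r_i\le\frac12\}$ and its complement $T$, and let $m=|S|$. Restrict $x_i$ to $[-\alpha_i,\alpha_i]$ for $i\in S$, and restrict every other variable to $[0,1]$.

Fix $x_i\in(0,1]$ for $i\in T$. The remaining graph is a linear image of $G(D_m)$. The map scales variable $i\in S$ by $\alpha_i$, and scales the function value by $\prod_{S}\alpha_i\prod_Tx_i$. The corresponding slice of any union of $N$ convex sets containing $G(B)$ therefore has volume at least
$$2^{m+1}\omega_0\prod_{i\in S}\alpha_i^2\prod_{i\in T}x_i.$$
Integrate over the variables in $T$, and divide by $2|B|\le2^{m+|T|+4}$. This gives
$$\overline V_N(B)\ge\frac{\omega_0}{8}\,4^{-|T|}\prod_{i\in S}\alpha_i^2.$$

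By convexity, $\ln\frac{1+r}{1-r}\le(2\ln3)r$ on $[0,\frac12]$. Hence $\alpha_i^2\ge e^{-5r_i}$ for $i\in S$. For $i\in T$ we have $\frac14\ge e^{-5r_i}$. So $\overline V_N(B)\ge\omega_0e^{-5\rho}/8$, and the result follows from $25\ln2<18$. ∎

## 6 Main result

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, let $B\subset\mathbb R^n$ be a box containing the origin, and let $k$ be an integer with $1\le k\le n$. Put $\Gamma=k\min\{k,\ln(en/k)\}$. Then*
$$\frac{\rho+\Gamma}{C}\ \le\ 1+\ln\frac{V_1(B)}{V_{2^k}(B)}\ \le\ C(\rho+\Gamma).$$
*Moreover, along any sequence of such instances with $k/\ln n\to\infty$, $k/n\to0$ and $\rho=o(k\ln(n/k))$,*
$$\ln\frac{V_1(B)}{V_{2^k}(B)}=(1+o(1))\,k\ln\frac nk.$$

*Proof.* Write $L=\ln(V_1/V_{2^k})=\ln(\overline V_1/\overline V_{2^k})\ge0$. We have $\overline V_1\le1$ and $\Gamma\ge k\ge1$. Proposition 4 therefore gives the upper bounds on $L$ in both statements.

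For the lower bounds, Lemma 2 and Proposition 1 give
$$L\ge\frac\rho4-\ln\big(96(1+\rho)\big)\ge\frac\rho8-6.\tag{6}$$
For integers $q\ge2$ and $d\ge1$ with $qd\le n$ and $q2^d+1\le2^k$, Lemma 2 and Proposition 2 give
$$L\ge d\ln\frac q{e\ln q}-\ln(2q)-2\rho-4.\tag{7}$$
We claim that
$$L\ge2^{-13}\Gamma-2\rho-512.\tag{8}$$

**Case 1: $k<2^{11}$.** Here $\Gamma\le2^{22}$, so (8) follows from $L\ge0$.

**Case 2: $k\ge2^{11}$.** Take
$$d=\lfloor k/256\rfloor,\qquad q=\min\{2^{\lfloor k/2\rfloor},\lfloor256n/k\rfloor\}.$$
These values are admissible in (7), and satisfy $d\ge8$ and $q\ge256$. For $q\ge256$ we have $e\ln q\le\sqrt q$. The first two terms in (7) thus total at least $(d/2-2)\ln q\ge(d/4)\ln q$. Since $d\ge k/512$ and $\ln q\ge\frac14\min\{k,\ln(en/k)\}$, we obtain (8).

By (6), $\rho\le8L+48$. By (8), $\Gamma\le2^{13}(L+2\rho+512)$. Together these show that $\rho+\Gamma\le C(1+L)$.

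For the asymptotic statement, take $q=\lfloor n/k\rfloor$ and $d=k-1-\lceil\log_2q\rceil$. Then $q\to\infty$ and $d=(1-o(1))k$, and these values are eventually admissible. Inequality (7) becomes $L\ge(1-o(1))k\ln(n/k)$. ∎

### 6.1 Example

On $[0,1]^n$ we have $\rho=n$. The single split $\sum_ix_i=3n/4$ of Proposition 1, together with Lemma 2, gives
$$V_2/V_1\le96(n+1)e^{-n/4}.\tag{9}$$

On $[-1,1]^n$ we have $\rho=0$. By Proposition 4, a fixed number of binary variables gains only a bounded factor, however large $n$ is. To achieve the gain in (9), we need
$$18+k\ln(n/k)+71k\ge n/4-O(\ln n),$$
or else $k>n$. In either case $k=\Omega(n)$.

### 6.2 Comparison with branching on variables

Let $V_N^{\square}(B)$ be the infimum of $\sum_jV_1(B_j)$ over all coverings of $B$ by at most $N$ boxes $B_j\subseteq B$. This is a lower bound on the total volume of the leaf relaxations in any tree with $N$ leaves that branches on $x_1,\dots,x_n$.

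**Proposition 5.** *If $B$ contains the origin, then $V_N^\square(B)\ge V_1(B)/(12nN^2)$.*

*Proof.* Assume (2). Let $I\subseteq[-\alpha,1]$ be an interval of length $w(1+\alpha)$, and put $\beta=\max_I|x|$. Then
$$w\le\frac{\beta+\min\{\alpha,\beta\}}{1+\alpha}\le\frac{2\beta}{1+\beta}\le\sqrt\beta.$$

Now let $B_j$ have relative side lengths $w_1,\dots,w_n$. In (3) applied to $B_j$, the integral is at least $\frac1n\prod_{i\le n-3}\beta_i\ge\frac1n\prod_{i\le n-3}w_i^2$. Also $|B_j''|\ge\prod_{i>n-3}w_i^2$. Hence
$$V_1(B_j)\ge\frac{|B|}{6n}\Big(\frac{|B_j|}{|B|}\Big)^3.$$
The ratios $|B_j|/|B|$ sum to at least $1$, so their cubes sum to at least $N^{-2}$. Finally, $V_1(B)\le2|B|$. ∎

On $[0,1]^n$, matching the two pieces in (9) therefore takes at least $e^{n/8}/(34(n+1))$ boxes.

In degree three, Theorem 1 gives a much more precise answer, with no restriction on the box.

**Theorem 5.** *Let $B\subset\mathbb R^3$ be any box, and put $J(B)=\int_B|x_1x_2x_3|^{1/5}\,d\mathbf x$. For every $N\ge1$,*
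$$V_N^\square(B)\ge\frac5{12}\,J(B)^{5/3}N^{-2/3}.$$
*The ratio of the two sides tends to $1$ as $N\to\infty$.*

*Proof.* We begin with one box, labeled as in Theorem 1. Let $u_i$ be the mean of $|x_i|/\ell_i$ over its interval. Then $u_i=r_i$ if $r_i\ge1$, and $u_i=(1+r_i^2)/2$ otherwise. Thus $u_1\le u_2\le u_3$. When $r_i<1$, we have $u_i\le1$ and $2u_i\le1+r_i$.

These facts give $\varphi\ge u_1+2u_2+2u_3$ in the first four cases of Theorem 1. In the last two cases, the case conditions imply $\varphi\ge3+r_2+r_3$, so the same inequality holds. Consequently,
$$\varphi\ge\tfrac53(u_1+u_2+u_3)\ge5(u_1u_2u_3)^{1/3}.$$

Put $\Pi=\ell_1\ell_2\ell_3$. Jensen's inequality gives $J(B)\le8\Pi\,(\Pi u_1u_2u_3)^{1/5}$, and hence
$$V_1(B)\ge\tfrac{40}3\Pi^2(u_1u_2u_3)^{1/3}\ge\tfrac5{12}J(B)^{5/3}.$$
Apply this to each box of a covering. Since $\sum_jJ(B_j)\ge J(B)$, convexity of $t\mapsto t^{5/3}$ proves the lower bound.

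For the construction, note that $\varphi\le5\max\{1,r_1,r_2,r_3\}$ in all six cases. Fix a partition of $B$ into finitely many boxes $Q$. For each $Q$, let $\beta_i=\max_Q|x_i|>0$ and $M_Q=\beta_1\beta_2\beta_3$. Then
$$J^+=\sum_Q|Q|M_Q^{1/5}$$
is an upper Riemann sum for $J(B)$.

As $t\to0$, divide each $Q$ into congruent boxes with half-lengths $(1+o(1))\,t\beta_iM_Q^{-2/5}$. Each small box has
$$\Pi=(1+o(1))\,t^3M_Q^{-1/5},\qquad\varphi\le(5+o(1))\,M_Q^{2/5}/t.$$
Its hull volume is therefore at most $(\frac{40}3+o(1))t^5$. The total number of small boxes is $(1+o(1))J^+/(8t^3)$.

Fix $\eta>0$ and take $t^3=(1+\eta)J^+/(8N)$. For large $N$ there are at most $N$ boxes, so
$$\limsup_{N\to\infty}N^{2/3}V_N^\square(B)\le\tfrac5{12}\big((1+\eta)J^+\big)^{5/3}.$$
Let $\eta\to0$, and refine the initial partition so that $J^+\to J(B)$. ∎

The box $[3,7]\times[-2,4]\times[-3,-1]$ considered in [13] has hull volume $960$. Here $J(B)\approx79.12$, and Theorem 5 gives $V_N^\square(B)\ge607N^{-2/3}$. Any rule for branching on variables thus needs more than $500$ leaves to reduce the total volume to one percent of its initial value.

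## 7 Conclusions and further work

For boxes containing the origin and $1\le k\le n$, we determined the order of the logarithmic volume gain that $2^k$ convex sets can achieve over the hull. It has two parts. The part of order $\rho$ comes from the displacement of the box, and one hyperplane obtains it. The part of order $k\min\{k,\ln(en/k)\}$ comes from cutting off corners in disjoint groups of variables.

We have not determined the leading constant when $k$ is small compared with $n$ in the following sense. On $[-1,1]^n$, with $k\to\infty$ and $n\ge k2^{k/2}$, our bounds give
$$\tfrac14-o(1)\le k^{-2}\log_2(V_1/V_{2^k})\le\ln2+o(1).$$
The left side follows from (7) with $q=2^{\lfloor k/2\rfloor}$ and $d=\lceil k/2\rceil-1$, and the right side from Proposition 4.

Theorem 4 also leaves open the range $k>n$, boxes that avoid the origin, and formulations with general integer variables. In degree three, it would be interesting to know how much general hyperplanes can improve the constant $5/12$.

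## Appendix

Throughout the appendix, $h:[-1,1]\to[0,\infty)$ is log-concave, $v=\int h\,d\mu$, and $0<\delta\le\frac12$. Lemma 4 treats functions whose supremum is not much larger than their mean, and Lemma 5 treats the others.

**Lemma 4.** *Let $v>0$ and $0<p\le1/100$. If $\sup h\le v/p^2$, then $\int h^p\,d\nu_\delta\le v^p$.*

*Proof.* Scale so that $v=1$. For $s\in[1-\delta,1]$, define
$$W(s)=\int_{|x|\le1-\delta}h\,d\mu+\delta\,\frac{h(s)+h(-s)}2\ \ge0.$$
The mean of $W$ over $[1-\delta,1]$ is $1$. It therefore suffices to prove, for each such $s$, that
$$\frac{h(s)^p+h(-s)^p}2\le1+p\,(W(s)-1).\tag{10}$$
By reflection, assume $h(s)\ge h(-s)$.

**Case 1: $h(-s)\le e^{-2/(5p)}h(s)$.** The left side of (10) is at most
$$p^{-2p}\,\frac{1+e^{-2/5}}2\le100^{1/50}\,\frac{1+e^{-2/5}}2<0.92.$$
The right side is at least $1-p\ge0.99$.

**Case 2: $h(\pm s)=ge^{\pm t}$, with $g>0$ and $0\le t<1/(5p)$.** Log-concavity gives $h(x)\ge ge^{tx/s}$ on $[-s,s]$. Put $y=t(1-\delta)/s\ge t/2$. The mean of $h$ on $[-(1-\delta),1-\delta]$ is then at least
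$$g\,\frac{\sinh y}{y}\ge g\cosh(y/2)\ge g\cosh(t/4),$$
where the quotient is read as $1$ at $y=0$. Also $(h(s)+h(-s))/2=g\cosh t$. Hence $W(s)\ge g\cosh(t/4)$.

For $z\ge0$ we have $\ln\cosh z\ge\frac25\min\{z^2,z\}$. For $z\le1$, this follows from $\ln\cosh z\ge\ln(1+z^2/2)\ge z^2\ln\frac32$. For $z\ge1$, it then follows by convexity. Therefore
$$\ln\cosh(t/4)\ge\min\{t^2/40,\ t/10\}\ge pt^2/2.$$
The left side of (10) equals $g^p\cosh(pt)$, and
$$g^p\cosh(pt)\le g^pe^{p^2t^2/2}\le W(s)^p\le1+p\,(W(s)-1).\qquad∎$$

**Lemma 5.** *Let $v>0$ and $0<p\le1/100$, and suppose $\sup h>v/p^2$. For every nondecreasing concave function $F:[0,\infty)\to[0,\infty)$,*
$$\int F(h)\,d\nu_\delta\le\tfrac12F(2v/\delta)+\tfrac12F\big(ve^{-1/(5p^2)}\big).$$

*Proof.* Choose $x_0$ with $H=h(x_0)/v>p^{-2}\ge10^4$. By reflection, assume $x_0\le0$.

Let $y\in[\frac12,1]$ satisfy $h(y)>0$, and put $\kappa=\max\{0,\ln(h(x_0)/h(y))\}$. The interval $[x_0,y]$ has $\mu$-measure at least $\frac14$. Log-concavity on this interval gives
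$$1\ge\frac H4\int_0^1e^{-\kappa t}\,dt\ge\frac H{4(1+\kappa)}.$$
Thus $\kappa\ge H/4-1>0$, and
$$h(y)\le vHe^{1-H/4}\le ve^{-H/5}\le ve^{-1/(5p^2)}.$$
This bounds $h$ on $[1-\delta,1]$, which carries half the mass of $\nu_\delta$.

On $[-1,-1+\delta]$, the mean of $h$ is at most $2v/\delta$. Jensen's inequality on that interval completes the proof. ∎

**Lemma 6.** *If $p=\min\{1/100,\ 1/\log_2(2e/\delta)\}$, then $\int h^p\,d\nu_\delta\le v^p$.*

*Proof.* If $v=0$, then $h$ vanishes almost everywhere. If $v>0$ and $\sup h\le v/p^2$, apply Lemma 4.

Otherwise, apply Lemma 5 with $F(w)=w^p$. The choice of $p$ gives $(2/\delta)^p\le2e^{-p}$, so
$$\int h^p\,d\nu_\delta\le v^p\Big(e^{-p}+\tfrac12e^{-1/(5p)}\Big)\le v^p.$$
The last step uses $e^{-p}\le1-p/2$ and $e^{-1/(5p)}\le p$, both valid for $0<p\le1/100$. ∎

**Lemma 7.** *Let $\Psi$ be defined by (5), and suppose $v\le e^{-10^4}$. There is a number $\tau\in\{0,\Psi(v)/10\}$, depending only on $h$, such that*
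$$\int\Psi(h)\,d\nu_\delta\le\Psi(v)-\tau\qquad\text{for every }\delta\in(0,\tfrac12]\text{ with }\delta\ge\tau.$$

*Proof.* We first record a concavity property. For $p>0$ and $y>1$, the derivative of $w\mapsto\Psi(w^{1/p})$ at $w=e^{-py}$ is $e^{py-\sqrt y}/(2p\sqrt y)$. This derivative is nonincreasing in $w$ wherever
$$p\ge\frac1{2\sqrt y}+\frac1{2y}.\tag{11}$$
Taking $p=1$ shows that $\Psi$ is concave on $[0,1/e]$. It is increasing there and constant afterwards, so it is nondecreasing and concave on $[0,\infty)$.

If $v=0$, take $\tau=0$. Otherwise, put $u=\ln(1/v)\ge10^4$ and $p=1/\sqrt u\le1/100$.

**Case 1: $\sup h\le uv$.** Take $\tau=0$. Every positive value of $h$ has the form $e^{-y}$ with $y\ge u-\ln u\ge u/2$, and (11) holds for all $y\ge u/2$. Jensen's inequality and Lemma 4 give
$$\int\Psi(h)\,d\nu_\delta\le\Psi\Big(\Big(\int h^p\,d\nu_\delta\Big)^{1/p}\Big)\le\Psi(v).$$

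**Case 2: $\sup h>uv$.** Take $\tau=\Psi(v)/10=e^{-\sqrt u}/10$. For $\delta\ge\tau$,
$$\ln\frac{\delta}{2v}\ge u-\sqrt u-3\ge(\sqrt u-0.55)^2.$$
Hence $\Psi(2v/\delta)\le e^{0.55}\Psi(v)$. Also,
$$\Psi(ve^{-u/5})=e^{-\sqrt{6u/5}}\le e^{-9}\Psi(v).$$
Lemma 5 now gives
$$\int\Psi(h)\,d\nu_\delta\le\frac{e^{0.55}+e^{-9}}2\,\Psi(v)\le\frac9{10}\Psi(v)=\Psi(v)-\tau.\qquad∎$$
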